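\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\smin}{\sigma_{q-\beta,\min}^2}
\newcommand{\smax}{\sigma_{\max}^2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Quantile Averaged Block Kaczmarz\\ on Corrupted Systems of Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QuantileABK method of Cheng, Jarman, Needell and Rebrova solves a linear system with a sparsely corrupted right hand side by averaging Kaczmarz steps over the equations with the smallest residuals. We give a short, self-contained proof of their main convergence theorem. It consists of a partition of the rows and one triangle inequality, and uses no auxiliary lemmas. Under the same hypothesis it shows that their contraction factor for the squared error is already a contraction factor for the error itself. A step size that depends only on the block size and the norm of the matrix always suffices. The proof also covers the originally derived step size up to a stability limit, and an example shows that this step size can diverge beyond the limit.
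\end{abstract}

\section{Introduction}

Let $\mA \in \R^{m\times n}$, and suppose that $\xopt \in \R^n$ is to be recovered from $\vb = \mA\xopt + \vb^c$, where $\vb^c$ has at most $\beta m$ nonzero entries. Nothing is assumed about the positions or sizes of these entries. Row $i$ is called \emph{corrupted} if $b^c_i \neq 0$, and \emph{clean} otherwise.

For this problem, Cheng, Jarman, Needell and Rebrova \cite{CJNR} proposed the method QuantileABK. Each iteration accepts the $qm$ equations that are least violated and moves along the average of their Kaczmarz steps. The main theorem of \cite{CJNR} states that the iterates converge linearly to $\xopt$ whenever $\gamma < \kappa$. Here $\gamma$ measures the amount of corruption and $\kappa$ the conditioning of the row submatrices of $\mA$; both are defined in \eqref{eq:params}. We derive that theorem from an estimate whose simplest case is the following.

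\begin{theorem}[Informal restatement of Theorem~\ref{thm:main}]
With step size $qm/\norm{\mA}^2$, each iteration of QuantileABK multiplies the distance to $\xopt$ by at most $(1-\kappa)(1+\gamma)$.
\end{theorem}

To see where this factor comes from, scale $\mA$ to have norm one. The accepted clean rows contribute at least $\kappa\mI$ to $\mA^\top\mA$, so they contract the error by $1-\kappa$. For the same reason, all other rows together contribute at most $(1-\kappa)\mI$, and this limits the effect of the corruptions to $\gamma(1-\kappa)$ times the error.

\subsection{Organization}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:results} states the results. The method is recalled in Section~\ref{sec:method} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:example} gives an example concerning the step size, and Section~\ref{sec:conclusion} concludes.

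\subsection{Notation}\label{sec:notation}

Norms are Euclidean for vectors and spectral for matrices, $\sigma_{\max} = \norm{\mA}$, and $\preceq$ is the positive semidefinite order. For $\tau \subseteq [m]$, the symbols $\mA_\tau$ and $\vr_\tau$ denote restriction to the rows in $\tau$. We write $Q_q(\vx)$ for the $qm$-th smallest entry of $|\mA\vx - \vb|$. Throughout, $\mA \neq 0$ and $0 \le \beta < q < 1-\beta$. As in the analysis in \cite{CJNR}, $qm$ and $\beta m$ are integers. Put
\begin{equation}\label{eq:params}
\smin := \min_{|\tau| = (q-\beta)m} \lambda_{\min}(\mA_\tau^\top \mA_\tau), \qquad
\kappa := \frac{\smin}{\smax} \in [0,1], \qquad
\gamma := \sqrt{\frac{\beta}{1-q-\beta}}.
\end{equation}

\subsection{Background \& Related Work}\label{sec:background}

\subsubsection{Quantile Randomized Kaczmarz}

Randomized Kaczmarz \cite{SV} projects the iterate onto one random equation at a time. Haddock, Needell, Rebrova and Swartworth \cite{HNRS} made it robust by refusing equations whose residual exceeds a quantile, and proved convergence for a class of random matrices. Steinerberger \cite{Ste} gave a deterministic guarantee in terms of $\smin$. His Lemma~1, which follows an estimate in \cite{HNRS}, rests on the observation that at least $(1-q-\beta)m$ clean residuals lie at or above the quantile. We use the same count in \eqref{eq:residual}. He also remarks that bounding the norms of row submatrices by $\sigma_{\max}$ is wasteful, and suggests a further restricted singular value as a remedy. In \eqref{eq:spectral} we improve these bounds using $\kappa$ alone.

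\subsubsection{Quantile Block Kaczmarz Methods}

QuantileABK combines the quantile test with the averaged block method of Necoara \cite{Nec}. Its main guarantee is \cite[Theorem~1.8]{CJNR}, which in our notation reads as follows.

\begin{theorem}[Cheng, Jarman, Needell \& Rebrova, 2022]\label{thm:cjnr}
Assume that $\mA$ has full rank and unit-norm rows, and that $\gamma<\kappa$. For an optimally chosen constant step size, QuantileABK satisfies
\[
\norm{\vx_k-\xopt}^2 \le \Bigl(1-\frac{c_1^2}{4c_2}\Bigr)^k \norm{\vx_0-\xopt}^2,
\]
where
\begin{equation}\label{eq:constants}
c_1 = \frac{2(\smin-\gamma\smax)}{qm}, \qquad
c_2 = \frac{\smax\smin - 2\gamma\smax\smin + \gamma^2\sigma_{\max}^4}{q^2m^2}.
\end{equation}
\end{theorem}

This $c_2$ is the constant obtained in the proof in \cite{CJNR}. In the statement printed in the arXiv version, its last term is $m$ times larger, which gives a weaker bound; Remark~\ref{rem:printed} covers that version as well.

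The original proof starts from three lemmas, on the quantile, on sums of inner products, and on sums of rows. It expands the squared error into a clean term, a cross term and a corrupted term, and estimates each one. Minimizing the resulting quadratic gives the step size $c_1/(2c_2)$. Zhang, Wang and Zhang \cite{ZWZ} analyze a sparse and noisy extension by means of Bregman distances. Shvaiko and Rebrova \cite{SR} analyze a sampled and noisy variant under the condition $2\gamma<\kappa$, again by expanding the squared error. Both of these works also pass through a quadratic in the step size.

\subsubsection{Gradient Methods for Robust Regression}

Up to the scaling of the step, QuantileABK is the iteration \textsc{Torrent-GD} of Bhatia, Jain and Kar \cite{BJK}, who prove linear convergence under different hypotheses. Viewing a robust gradient step as a contraction plus a perturbation, and separating the two by the triangle inequality, is standard in that literature; see \cite{BJK} and \cite[Lemma~4.3]{CAT}. We borrow this device. Combined with the estimates of \cite{CJNR}, it does not always reach the rate of Theorem~\ref{thm:cjnr} (see Section~\ref{sec:example}). The bound by $1-\kappa$ in \eqref{eq:spectral} is the ingredient we add.

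\subsection{Summary of Main Results}\label{sec:results}

The basic estimate requires no normalization of the rows.

\begin{theorem}\label{thm:main}
Let $0 < t \le 2/(1+\kappa)$. From any $\vx_0$, QuantileABK with step size $\alpha = t\,qm/\smax$ satisfies
\[
\norm{\vx_k-\xopt} \le \rho(t)^k\norm{\vx_0-\xopt}, \qquad \text{where}\quad \rho(t) := 1 - t\kappa + t\gamma(1-\kappa).
\]
\end{theorem}

Comparing constants gives Theorem~\ref{thm:cjnr}, with the exponent doubled.

\begin{corollary}\label{cor:main}
Suppose that $\gamma<\kappa$. Then $\rho_* := 1-c_1^2/(4c_2)$ lies in $[0,1)$, and
\[
\norm{\vx_k-\xopt}^2 \le \rho_*^{2k}\norm{\vx_0-\xopt}^2
\]
for each of the following step sizes:
\begin{itemize}
\item[(a)] $\alpha = qm/\smax$, with no further condition;
\item[(b)] $\alpha = c_1/(2c_2)$, provided that this is at most $2qm/(\smax+\smin)$.
\end{itemize}
\end{corollary}

Part (a) attains the rate of Theorem~\ref{thm:cjnr} on the whole range of its hypotheses. The proviso in (b) is the condition $t \le 2/(1+\kappa)$. It is used tacitly in \cite{CJNR}, where the estimate of the cross term relies on inequality \eqref{eq:contract} below. Section~\ref{sec:example} shows that it cannot be dropped.

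\section{The Method}\label{sec:method}

Algorithm~\ref{alg} is the method of \cite{CJNR} in matrix form.

\begin{algorithm}[H]
\caption{Quantile Averaged Block Kaczmarz \cite{CJNR}}\label{alg}
\begin{algorithmic}[1]
\For{$k = 0,1,2,\dots$}
\State $\vr \gets \mA\vx_k-\vb$
\State $\tau \gets$ the indices of the $qm$ smallest entries of $|\vr|$, with ties broken arbitrarily
\State $\vx_{k+1} \gets \vx_k - \frac{\alpha}{|\tau|}\mA_\tau^\top\vr_\tau$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The convention $|\tau| = qm$ is that of the text and the proof in \cite{CJNR}. The pseudocode there has the strict test $|r_i| < Q_q(\vx_k)$, which read literally can leave $\tau$ empty. Our results also hold if every row with $|r_i| \le Q_q(\vx_k)$ is accepted; see Remark~\ref{rem:ties}.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{General Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
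Divide $\mA$ and $\vb$ by $\sigma_{\max}$. This leaves $\xopt$, $\kappa$ and $\tau$ unchanged, makes $\norm{\mA}=1$, and turns the update into $\vx_{k+1} = \vx_k - t\mA_\tau^\top\vr_\tau$. Fix $k$ and write $\ve_k = \vx_k-\xopt$. Let $\tau_1$ be the accepted clean rows, $\tau_2$ the accepted corrupted rows, and $\tau_3$ the rejected clean rows, so that
\[
|\tau_1| \ge (q-\beta)m, \qquad |\tau_2| \le \beta m, \qquad |\tau_3| \ge (1-q-\beta)m.
\]
On clean rows, $\vr$ agrees with $\mA\ve_k$.

Put $\mW_j = \mA_{\tau_j}^\top\mA_{\tau_j}$. By the definition of $\kappa$ we have $\mW_1 \succeq \kappa\mI$. The three sets are disjoint, so $\mW_1+\mW_2+\mW_3 \preceq \mI$. Subtracting gives $\mW_2+\mW_3 \preceq (1-\kappa)\mI$, and hence
\begin{equation}\label{eq:spectral}
\norm{\mA_{\tau_2}}\norm{\mA_{\tau_3}} \le 1-\kappa.
\end{equation}
Also, the eigenvalues of $\mI-t\mW_1$ lie in $[1-t,\,1-t\kappa]$, so $t \le 2/(1+\kappa)$ gives
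\begin{equation}\label{eq:contract}
\norm{\mI-t\mW_1} \le 1-t\kappa.
\end{equation}
The entries of $|\vr|$ are at most $Q = Q_q(\vx_k)$ on $\tau_2$ and at least $Q$ on $\tau_3$, so
\begin{equation}\label{eq:residual}
\norm{\vr_{\tau_2}} \le Q\sqrt{\beta m} = \gamma\, Q\sqrt{(1-q-\beta)m} \le \gamma\norm{\vr_{\tau_3}} = \gamma\norm{\mA_{\tau_3}\ve_k}.
\end{equation}
Since $\ve_{k+1} = (\mI-t\mW_1)\ve_k - t\mA_{\tau_2}^\top\vr_{\tau_2}$, the triangle inequality yields
\[
\norm{\ve_{k+1}} \le \bigl(1-t\kappa + t\gamma\norm{\mA_{\tau_2}}\norm{\mA_{\tau_3}}\bigr)\norm{\ve_k} \le \rho(t)\norm{\ve_k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $D = \kappa-2\gamma\kappa+\gamma^2 = \kappa(1-\kappa)+(\kappa-\gamma)^2 > 0$. By \eqref{eq:constants},
\[
\rho_* = 1-\frac{(\kappa-\gamma)^2}{D} = \frac{\kappa(1-\kappa)}{D} \in [0,1).
\]
In case (a) we have $t=1$. Since $\gamma^2 \le \gamma\kappa$ gives $D \le \kappa(1-\gamma)$,
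\[
\rho(1) = (1-\kappa)(1+\gamma) \le \frac{1-\kappa}{1-\gamma} \le \rho_*.
\]
In case (b) we have $t = (\kappa-\gamma)/D$, and $\rho(t) \le 1-t(\kappa-\gamma) = \rho_*$. In both cases Theorem~\ref{thm:main} applies.
\end{proof}

This completes the proof of Theorem~\ref{thm:cjnr}.

\subsection{Other Conventions}

The next two remarks are not needed above. They show that the result does not depend on how two details of \cite{CJNR} are read.

\begin{remark}[The printed constant]\label{rem:printed}
Let $\tilde c_2$ be the constant printed in \cite[Theorem~1.8]{CJNR}. It corresponds to replacing $D$ by $\tilde D = \kappa-2\gamma\kappa+m\gamma^2 \ge D$, so Corollary~\ref{cor:main} implies the printed bound. That bound also holds for the step size $c_1/(2\tilde c_2)$, with no proviso. Indeed, either $\gamma=0$ or $m\gamma^2 \ge \beta m \ge 1 > \gamma$, and in both cases $\tilde D \ge \kappa-\gamma$. This step size therefore has $t = (\kappa-\gamma)/\tilde D \le 1$, and $\rho(t) \le 1-t(\kappa-\gamma) = 1-c_1^2/(4\tilde c_2)$.
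\end{remark}

\begin{remark}[Accepting all ties]\label{rem:ties}
Suppose that $\tau$ is enlarged to $\tau' = \{i : |r_i| \le Q\}$, of size $\theta qm$ with $\theta \ge 1$. The update then has $t/\theta$ in place of $t$. The corrupted rows of $\tau'$ are disjoint from $\tau_1$ and $\tau_3$, so \eqref{eq:spectral} and \eqref{eq:residual} hold with these rows in place of $\tau_2$. The clean rows of $\tau'$ number at least $\theta(q-\beta)m$. Let $\mW_1'$ be the analogue of $\mW_1$ for these rows. Averaging $\mA_J^\top\mA_J \succeq \kappa\mI$ over their subsets $J$ of size $(q-\beta)m$ gives $\mW_1' \succeq \theta\kappa\mI$. Hence $t\kappa\mI \preceq (t/\theta)\mW_1' \preceq t\mI$, so \eqref{eq:contract} and the conclusion persist.
\end{remark}

\section{An Example}\label{sec:example}

We show that the step size $c_1/(2c_2)$, with $c_2$ as in \eqref{eq:constants}, can diverge when the proviso in Corollary~\ref{cor:main}(b) fails. Let $\mA \in \R^{100\times 1}$ be the column of ones, and take $x^\star=0$, $\vb = (0,\dots,0,1)^\top$, $\beta=0.01$ and $q=0.97$. Then $\smax=100$, $\kappa=0.96$ and $\gamma = 1/\sqrt2<\kappa$, so the hypotheses of Theorem~\ref{thm:cjnr} hold. We compute
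\[
\rho_* = 0.375\ldots, \qquad \alpha = \frac{c_1}{2c_2} = 0.97\,\frac{\kappa-\gamma}{D} = 2.39\ldots.
\]
The update is $x_{k+1} = (1-\alpha)x_k + \frac{\alpha}{|\tau|}\sum_{i\in\tau}b_i$. However ties are treated, $|\tau| \ge 97$, so $|x_k| \ge 1$ implies
\[
|x_{k+1}| \ge 1.39\,|x_k| - 0.03 \ge 1.3\,|x_k|.
\]
Thus the iterates diverge from $x_0=1$. In contrast, the step size $0.97$ of Corollary~\ref{cor:main}(a) contracts the error by a factor $\rho(1)<0.07$ at every iteration.

The example also shows the role of \eqref{eq:spectral}. If the norms there are bounded only by $\norm{\mA}=1$, the triangle inequality gives the factor $(1-t(\kappa-\gamma))^2$ for the squared error. Here this exceeds $1/2 > \rho_*$ for every $t \le 2/(1+\kappa)$.

\section{Conclusion}\label{sec:conclusion}

The convergence of QuantileABK follows from two facts. The accepted clean rows take up a fixed part of $\mA^\top\mA$, and the rejected clean residuals dominate the accepted corrupted ones. Working with the error instead of its square removes the cross term and the optimization of a quadratic, and it doubles the exponent in the guarantee of \cite{CJNR}. The step size $qm/\smax$ that achieves this can be computed without knowing $\beta$ or $\smin$.

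\end{document}
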